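\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cU}{{\cal U}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\inte}{\operatorname{int}}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Consistent multi-colour random mosaics on\\ arbitrary hyperplane tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{verse}
{\footnotesize
\noindent
We characterise the Gibbsian colourings of a hyperplane tessellation that are
consistent under restriction to convex sets, in any dimension and without
general position assumptions. In the plane, this extends Van Lieshout's
consistency theorem to all line tessellations and all activities, and yields
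every consistent field. In three dimensions we construct consistent two-colour
fields with finite Hamiltonians. On regular tessellations, with correlated
transects of Van Lieshout's form, the construction is optimal: no such field
exists for other activities, for three or more colours, or in dimension four
or higher.
}
\end{verse}

\section{Introduction}

Polygonal Markov fields go back to Arak \cite{Arak82} and to Arak and Surgailis
\cite{AS89,AS91}. They are Gibbsian random colourings of the plane with
piecewise straight interfaces. For special Hamiltonians they are consistent:
the field in a convex window, observed in a smaller convex window, is the field
belonging to that smaller window. Consistent fields have explicit partition
functions and Markovian line transects, and they can be sampled in a single
sweep. A point based variant is given in \cite{ACS93}. Schreiber \cite{Schr05}
defined a polyhedral Markov field in $\R^3$, but did not obtain a consistent
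version of it.

Related models on the square lattice were found by Pickard \cite{Pick77,Pick80}
and developed by Goutsias \cite{Gout89} and by Champagnat, Idier and Goussard
\cite{CIG98}. Casse and Marcovici \cite{CM20} study planar lattice fields that
can be generated in several directions, and unilateral fields have been used
for three-dimensional segmentation \cite{IGR01}. All these constructions are
tied to a lattice.

Schreiber and Van Lieshout \cite{SL10} introduced two-colour fields on a fixed
family of lines, and Van Lieshout \cite{L12} treated $k$ colours. The main
theorem of \cite{L12} concerns a locally finite family of lines in the plane,
no three of them concurrent, with activities $\pi_l\in(0,1)$. It states that
the fields defined by a certain family of Hamiltonians, indexed by one
parameter $\alpha_V\in[0,1]$, are consistent.

Our purpose is to replace this sufficient condition by a necessary and
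sufficient one, valid for every locally finite family of hyperplanes in $\R^d$,
and then to solve the resulting equations. In the plane, consistent fields with
finite Hamiltonians turn out to exist for all line families, including those
with multiple points such as the triangular lattice, and for all activities in
$(0,\infty)$. At a simple crossing the colour symmetric solutions form an
explicit polytope, of dimension four if $k\geq4$, which contains the family of
\cite{L12} as a line segment. In space the equations are overdetermined. We show
that for two colours they nevertheless have strictly positive solutions, and we
find the exact range of activities for which they do. For a constant activity
$\pi<1$ on the cubic lattice, the range is $\pi>\sqrt2-1$. We also prove that,
apart from degenerate activities, there are no positive solutions on regular
tessellations when $d\geq 3$ and $k\geq3$, or when $d\geq4$.

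Two ideas are borrowed. The product formula below has the form familiar from
Kikuchi's cluster variation method \cite{Kiku51,An88}, and the use of a growing
convex window in place of a moving half-plane comes from Schreiber's work in
the planar continuum \cite{Schr08}.

The paper is organised as follows. Section~\ref{S:def} contains the definitions
and the two main theorems. The characterisation is proved in
Section~\ref{S:dyn} by means of a dynamic representation. Planar fields are
classified in Section~\ref{S:plane}, spatial fields are constructed in
Section~\ref{S:space}, and Section~\ref{S:rigid} shows that there are no others.
A discussion closes the paper.

\section{Random fields with polyhedral realisations}
\label{S:def}

Throughout, $d\geq2$ and $k\geq2$. A {\em domain} is a non-empty bounded open
convex set.

\begin{defn}
A {\rm hyperplane tessellation} of $\R^d$ is a family $\cT$ of hyperplanes, only
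finitely many of which meet any given bounded set. Two points belong to the same
{\rm face} if, for each $l\in\cT$, they both lie on $l$ or both lie strictly on
the same side of $l$. A face $F$ is {\rm regular} if it lies on exactly
$d-\dim F$ hyperplanes, and $\cT$ is regular if all its faces are.
\end{defn}

Faces are relatively open and convex. Those of dimension $d$, $d-1$ and $0$ are
called cells, facets and nodes. We write $G\geq F$ if $F\subseteq\overline G$.
The {\em star} $\st(F)$ is the set of cells $C\geq F$. For a domain $D$, let
$\cF(D)$ be the finite set of faces that meet $D$. As $D$ is open,
$G\geq F\in\cF(D)$ implies $G\in\cF(D)$. For $d=2$, regularity is the
assumption made in \cite{L12}.

\begin{defn}
A {\rm polyhedral field} with $k$ colours assigns to each domain $D$ a
probability distribution
\begin{equation}
\label{e:gibbs}
\PP_D(x)=\frac1{{\cal Z}_D}\exp\Big(-\sum_{F\in\cF(D)}U_{D,F}(x_{\st(F)})\Big)
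\end{equation}
on the colourings $x$ of the cells in $\cF(D)$ by $\{1,\dots,k\}$. Here the
$U_{D,F}$ are arbitrary functions with values in $\R\cup\{+\infty\}$. The field
is {\rm positive} if they are all finite, and {\rm colour symmetric} if it is
invariant under permutations of the colours. It is {\rm consistent} if
$\PP_{D'}$ is a marginal of $\PP_D$ whenever $D'\subseteq D$.
\end{defn}

The weights in \cite{SL10,L12} are products of contributions from segments and
nodes, so they are of the form (\ref{e:gibbs}). Since the potentials may depend
on $D$, arbitrary local boundary terms are allowed. By Kolmogorov's theorem, a
consistent field is the family of marginals of one random colouring of all
cells.

We shall describe consistent fields by the laws $\mu_F$ of the colours on the
stars $\st(F)$. Given such laws, define functions $\phi_F$ of $x_{\st(F)}$
recursively, beginning with the cells, by
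\[
\phi_F=\mu_F\Big/\prod_{G>F}\phi_G ,
\]
with $\phi_F=0$ where the denominator vanishes. If $H$ is an open half-space
whose boundary contains $F$, put
\[
\cU(F,H)=\{G>F:\ G\cap H\neq\emptyset\}.
\]

\begin{defn}
A family of probability distributions $\mu_F$ on $\{1,\dots,k\}^{\st(F)}$, one
for each face, is {\rm compatible} if
\begin{description}
\item[(C1)] $\mu_G$ is a marginal of $\mu_F$ whenever $G>F$;
\item[(C2)] for every open half-space $H$ with $F\subseteq\partial H$, the
marginal of $\mu_F$ on the cells in $\cU(F,H)$ is $\prod_{G\in\cU(F,H)}\phi_G$.
\end{description}
\end{defn}

Under (C1), $\mu_F(x)>0$ implies $\phi_G(x)>0$ for all $G\geq F$, by induction on
the codimension. Hence $\mu_F=\prod_{G\geq F}\phi_G$ everywhere. Once the $\mu_G$
with $G>F$ are known, (C1) and (C2) are finitely many linear equations for
$\mu_F$.

\begin{thm}
\label{T:char}
Let $\cT$ be any hyperplane tessellation of $\R^d$. For every compatible family,
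\begin{equation}
\label{e:product}
\PP_D(x)=\prod_{F\in\cF(D)}\phi_F(x_{\st(F)})
\end{equation}
defines a consistent polyhedral field whose law on $\st(F)$ is $\mu_F$.
Conversely, every consistent polyhedral field arises in this way from a unique
compatible family.
\end{thm}

The field (\ref{e:product}) is positive, or colour symmetric, exactly when all
$\mu_F$ are. Next we specialise to the line transects of \cite{L12}.

\begin{defn}
A consistent field has {\rm activities} $\pi_l\in(0,\infty)$, $l\in\cT$, if the
colours $a,b$ on the two sides of any facet in $l$ have law $P_l(a,b)/k$, where
\[
P_l(a,a)=\frac1{1+\pi_l},\qquad
P_l(a,b)=\frac{\pi_l}{(k-1)(1+\pi_l)}\quad(a\neq b).
\]
\end{defn}

The matrix $P_l$ multiplies functions with zero sum by
\[
\rho_l=\frac{k-1-\pi_l}{(k-1)(1+\pi_l)}\in(-1,1).
\]
Note that $\rho_l\neq0$ for all the activities $\pi_l<1$ considered in
\cite{L12}.

\begin{thm}
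\label{T:exist}
Let $\cT$ be a hyperplane tessellation of $\R^d$ and let $\pi_l\in(0,\infty)$.
A positive, colour symmetric, consistent field with these activities exists if
\begin{description}
\item[(a)] $d=2$; or
\item[(b)] $d=3$, $k=2$, and
\begin{equation}
\label{e:range}
(1+|\rho_l|)(1+|\rho_m|)<2\quad\mbox{for all non-parallel } l,m\in\cT .
\end{equation}
\end{description}
Conversely, suppose that $\cT$ is regular and has a node, and that $\rho_l\neq0$
for all $l$. If a positive consistent field with these activities exists, colour
symmetric or not, then {\rm (a)} or {\rm (b)} holds.
\end{thm}

For activities below one, (\ref{e:range}) reads $(1+\pi_l)(1+\pi_m)>2$. The proof
of Theorem~\ref{T:char} is given in the next section, and that of
Theorem~\ref{T:exist} occupies Sections~\ref{S:plane}--\ref{S:rigid}.

\section{Dynamic representation of consistent fields}
\label{S:dyn}

We first show that a domain can be grown one star at a time.

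\begin{lem}
\label{L:sweep}
Let $D'\subseteq D$ be domains. There are domains $D_0,\dots,D_n$ with
$\cF(D_0)=\cF(D')$ and $\cF(D_n)=\cF(D)$, faces $F_j$, and open half-spaces $H_j$
with $F_j\subseteq\partial H_j$, such that for $j=1,\dots,n$
\[
\cF(D_j)=\cF(D_{j-1})\cup\{G\geq F_j\},\qquad
\cF(D_{j-1})\cap\{G\geq F_j\}=\cU(F_j,H_j).
\]
\end{lem}

\begin{proof}
Convex bodies that are strictly convex and smooth (that is, have a unique
supporting hyperplane at each boundary point) are dense in the Hausdorff metric
\cite[Section~2.7]{Schn14}. So there is such a body $E_0\subset D'$ whose
interior meets all faces in $\cF(D')$, and another, $E_1\subset D$, whose
interior contains $E_0$ and meets all faces in $\cF(D)$. The bodies
$E_t=(1-t)E_0+tE_1$ are smooth and strictly convex, depend continuously on $t$,
and satisfy $E_s\subset\inte E_t$ for $s<t$.

A face $G\in\cF(D)\setminus\cF(D')$ meets $\inte E_s$ exactly for $s$ in some
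interval $(t,1]$. By compactness and strict convexity, $\overline G\cap E_t$ is a
single point $p\in\partial E_t$. We say that $G$ is born at $(t,p)$. Let $F_p$ be
the face containing $p$, and let $H_p$ be the open half-space with
$\inte E_t\subset H_p$ and $p\in\partial H_p$.

Consider any $G'\geq F_p$. If $z\in G'\cap H_p$, then by smoothness
$p+\delta(z-p)$ lies in $G'\cap\inte E_t$ for small $\delta>0$. Thus $G'$ meets
$\inte E_t$ if and only if it meets $H_p$. Moreover, $G'$ meets $\inte E_s$ for
all $s>t$. Hence the faces born at $(t,p)$ are exactly the $G'\geq F_p$ that miss
$H_p$. In particular $\overline G$, and so $F_p$, misses $H_p$. As $F_p$ is
relatively open and contains $p$, it lies in $\partial H_p$.

Let $p_1,\dots,p_m$ be the points at which births occur at time $t$, and choose
$\delta>0$ with $t+\delta\leq 1$ and no births in $(t,t+\delta]$. By strict
convexity, $p_i\in H_{p_j}$ for $i\neq j$. Therefore, for $0\leq i\leq m$, the
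domain
\[
\inte E_{t+\delta}\cap H_{p_{i+1}}\cap\dots\cap H_{p_m}
\]
meets precisely the faces in $\cF(\inte E_t)$ and those born at
$p_1,\dots,p_i$. List these domains for the finitely many birth times in order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:char}]
Write $\phi[{\cal G}]=\prod_{G\in{\cal G}}\phi_G$. Consider step $j$ of
Lemma~\ref{L:sweep}, with $F=F_j$ and $\cU=\cU(F_j,H_j)$, and call the faces in
$\cF(D_j)\setminus\cF(D_{j-1})$ new. Under (C1),
\begin{equation}
\label{e:step}
\phi[\cF(D_j)]=\mu_F\;\phi[\cF(D_{j-1})\setminus\cU],
\end{equation}
and the last factor involves no new cell. By (C2), summing over the colours of
the new cells turns (\ref{e:step}) into $\phi[\cF(D_{j-1})]$. Hence the measures
(\ref{e:product}) are consistent. Taking $D'$ inside a cell shows that they have
mass one. Taking for $D'$ a small ball about a point of $F$ shows that the law on
$\st(F)$ is $\mu_F$.

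Conversely, let a consistent polyhedral field be given and let $\mu_F$ be its law
on $\st(F)$. Then (C1) holds, and $\PP_D$ depends on $D$ only through $\cF(D)$.
If $F\subseteq\partial H$ and $B$ is a small ball about a point of $F$, then
$\cF(B\cap H)=\cU(F,H)$. So (C2) is a special case of (\ref{e:product}), which we
prove by induction on the size of $\cF(D)$.

The case of a single face is trivial. Otherwise, apply Lemma~\ref{L:sweep} with
$D'$ inside a cell and consider the last step. By the induction hypothesis, the
law on the old cells is $\phi[\cF(D_{n-1})]$ and the law on the cells in $\cU$ is
$\phi[\cU]$. If the star of a face $G\in\cF(D)$ contains a new cell, then $G$ is
new, so $\st(G)\subseteq\st(F)$. Thus (\ref{e:gibbs}) is a function of
$x_{\st(F)}$ times a function of the old colours. The conditional law of the new
colours given the old ones therefore depends only on the cells in $\cU$, and
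hence equals $\mu_F/\phi[\cU]$. By (\ref{e:step}), this proves (\ref{e:product})
whenever the old colours have positive probability. If they do not, both sides
vanish.
\end{proof}

The proof gives an exact sampling procedure.

\begin{cor}
Apply Lemma~\ref{L:sweep} with $D'$ inside a cell $C$. Colour $C$ according to
$\mu_C$. At step $j$, colour the new cells according to $\mu_{F_j}$, conditioned
on the colours already present in $\st(F_j)$. The result has law $\PP_D$.
\end{cor}

Call an affine subspace $L$ transversal if $\dim(F\cap L)=\dim F+\dim L-d$ for
every face $F$ that it meets.

\begin{cor}
\label{C:section}
The restriction of a consistent field to a transversal subspace $L$ is given, in
each domain of $L$, by the product of the $\phi_F$ over the faces meeting that
domain. In particular, if the field has activities $\pi_l$, the colours along a
transversal line form a Markov chain with uniform marginals and transition
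matrices $P_l$.
\end{cor}

\begin{proof}
Given a domain of $L$, take a compact convex subset of it that meets the same
faces. A thin neighbourhood of this subset in $\R^d$ meets only faces $G\geq F$
with $F$ among those faces, and by transversality each such $G$ meets the given
domain. Now apply (\ref{e:product}). For the last claim, $\phi_F=1/k$ for cells
and $\phi_F=kP_l$ for facets in $l$.
\end{proof}

\section{Consistent fields in the plane}
\label{S:plane}

Let $d=2$ and fix the activities, so that only the node laws remain to be chosen.
A node on $n$ lines is surrounded by $2n$ cells. Conditions (C1) and (C2) at the
node amount to the following {\em half-turn condition}: the colours of any $n+1$
consecutive cells form a Markov chain with uniform initial law and the transition
matrices $P_l$ of the lines crossed. Indeed, this is (C2) for half-planes not
bounded by a line of $\cT$, and the remaining requirements concern shorter runs
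of cells.

At a regular node, on lines $l_1$ and $l_2$, call a segment active if it separates
different colours. As in \cite{L12}, we speak of a V-, T- or X-vertex if two
non-collinear, three or four segments are active.

\begin{thm}
\label{T:plane}
The consistent planar fields with given activities correspond one-to-one to the
choices, made separately at each node, of a law satisfying the half-turn
condition. At a regular node, put $z_i=\pi_{l_i}/(k-1)$. The colour symmetric
choices are the laws $q/\{k(1+\pi_{l_1})(1+\pi_{l_2})\}$ with $q\geq0$ given by
\begin{center}
\begin{tabular}{|l|l|}
\hline
no active segment & $1-(k-1)\alpha z_1z_2$\\
only the two segments on $l_i$ active & $z_i-(\alpha+(k-2)\tau_i)z_1z_2$\\
V-vertex & $\alpha z_1z_2$\\
T-vertex with both segments on $l_i$ active & $\tau_iz_1z_2$\\
X-vertex with $j$ colours, $j=2,3,4$ & $\kappa_jz_1z_2$\\
\hline
\end{tabular}
\end{center}
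where patterns needing more than $k$ colours are omitted, and
\[
\alpha+\kappa_2+(k-2)\kappa_3=1,\qquad
\tau_1+\tau_2+\kappa_3+(k-3)\kappa_4=1,
\]
the second equation being imposed only if $k\geq3$. These laws form a polytope
with strictly positive members. Its dimension is $1$ for $k=2$, $3$ for $k=3$,
and $4$ for $k\geq4$.
\end{thm}

\begin{proof}
The first claim follows from Theorem~\ref{T:char}. Let $a,b,c,\tilde b$ be the
colours around a regular node in cyclic order, with $l_1$ separating $a$ from
$b$. The half-turn condition consists of
\[
\sum_{\tilde b}q(a,b,c,\tilde b)=z_1^{1\{a\neq b\}}z_2^{1\{b\neq c\}}
\]
and its mirror images in the two lines. Suppose that $q$ is colour symmetric.

For $a=b=c$, the sum contains the empty pattern and $k-1$ V-vertices. So all four
orientations of a V-vertex have the same weight, and the first row of the table
follows. For $a\neq b=c$, the sum contains the straight pattern on $l_1$, one
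V-vertex, and $k-2$ T-vertices with both segments on $l_1$ active. So the two
orientations of such a T-vertex have the same weight, and the second row follows
for $i=1$. The case $a=b\neq c$ gives $i=2$. For $a=c\neq b$, we find that the two
orientations of a three-colour X-vertex have the same weight, and obtain the
first constraint. Distinct $a,b,c$ give the second constraint. These cases are
exhaustive, so the conditions are also sufficient.

For small $\delta>0$, a positive solution is determined by $\alpha=\delta$ if
$k=2$, by $\alpha=\tau_1=\tau_2=\delta$ if $k=3$, and by
$\alpha=\tau_1=\tau_2=\kappa_3=\delta$ if $k\geq4$. In each case the listed
parameters are free, which gives the dimensions.
\end{proof}

Comparison with the evolution rules in \cite[Section~3]{L12} shows that the fields
of that paper are obtained by taking, at every node,
\[
\alpha=\alpha_V,\qquad
\kappa_2=\kappa_3=\kappa_4=\frac{1-\alpha_V}{k-1},\qquad \tau_1=\tau_2 .
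\]
Thus Theorem~\ref{T:plane} contains \cite[Theorem~1]{L12}.

\begin{proof}[Proof of Theorem~\ref{T:exist}(a)]
We need a positive colour symmetric half-turn law at a node on $n\geq3$ lines.
Translate these $n$ lines so that they form a regular tessellation. By
Theorem~\ref{T:plane}, it carries a positive colour symmetric consistent field
with the given activities. Its $2n$ unbounded cells correspond to the cells
around the node, and we take the joint law of their colours. Any $n+1$
consecutive unbounded cells are the cells met by a transversal line that has all
crossings on one side. The half-turn condition therefore follows from
Corollary~\ref{C:section}.
\end{proof}

\section{Consistent fields in space}
\label{S:space}

We begin by writing out (C2) at a regular face $F$ of codimension $n$. Let the
hyperplanes through $F$ be $\{y_i=0\}$, $i=1,\dots,n$. Identify $\st(F)$ with the
cube $\{0,1\}^n$, coordinate $i$ being $0$ where $y_i<0$. The stars of the faces
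$G\geq F$ are then the subcubes. After rescaling the $y_i$, possibly by negative
factors, we have $H=\{\sum_{i\in I}y_i<0\}$ for a non-empty set $I$. Let $Q_J$ be
the subcube on which the coordinates in $J$ vanish. Then $\cU(F,H)$ consists of
the subcubes of the $Q_{\{i\}}$, $i\in I$. By inclusion--exclusion, (C2) says that
the law on $\bigcup_{i\in I}Q_{\{i\}}$ is
\begin{equation}
\label{e:cube}
\prod_{\emptyset\neq J\subseteq I}\big(\mu_{Q_J}\big)^{(-1)^{|J|+1}},
\end{equation}
read as zero if a factor with $|J|=1$ vanishes.

For $n=|I|=2$, this says that three consecutive corners of a square form a Markov
chain. Given that, the case $n=|I|=3$ says that the vertices other than $(1,1,1)$
can be coloured as follows. Colour the origin. Colour its three neighbours,
independently given the origin. Then complete the three squares at the origin
independently, each by the conditional law of its fourth corner. We call this
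statement, required with each of the eight vertices as origin, the
{\em seven-point property}. Summing out vertices in the reverse order shows that
it implies (C1) and the cases $|I|<3$.

Now let $k=2$, with colours $\pm1$, which we call spins. For a square, in the
notation of the proof of Theorem~\ref{T:plane} and with $\rho_i=\rho_{l_i}$, put
\begin{equation}
\label{e:square}
\mu(a,b,c,\tilde b)=\tfrac1{16}(1+\rho_1ab)(1+\rho_2bc)
\big(1+\tilde b\,(\rho_1c+\rho_2a-\rho_1\rho_2b)\big).
\end{equation}
Expanding the product gives
\[
16\mu=1+\rho_1(ab+c\tilde b)+\rho_2(bc+a\tilde b)+\rho_1\rho_2(ac+b\tilde b)
+(\rho_1^2+\rho_2^2-\rho_1^2\rho_2^2)\,abc\tilde b .
\]
So $\mu$ is invariant under both reflections of the square and satisfies the
half-turn condition. It is non-negative if and only if
$(1+|\rho_1|)(1+|\rho_2|)\leq2$, and positive if and only if the inequality is
strict. It is the law of Theorem~\ref{T:plane} with
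$\alpha=(1+\rho_1)(1+\rho_2)/2$. As a planar law it is of the type considered in
\cite{Pick77,L12}. The point is that it extends to the cube.

\begin{lem}
\label{L:cube}
Let $\rho_1,\rho_2,\rho_3\in(-1,1)$ satisfy $(1+|\rho_i|)(1+|\rho_j|)\leq2$ for
$i\neq j$. The laws on the spin configurations of $\{0,1\}^3$ that have the
seven-point property, with squares distributed as in (\ref{e:square}), form a
non-empty closed line segment, possibly a point. If the three inequalities are
strict, the segment is non-degenerate and its interior points are exactly the
positive laws among them. All these laws are colour symmetric.
\end{lem}

\begin{proof}
We add vertices modulo two, and write $\sigma^x$ for the configuration $\sigma$
with the spin at the vertex $x$ reversed. With $o=x+(1,1,1)$, put
\begin{multline*}
m_x(\sigma;\rho)=\prod_i(1+\rho_i\sigma_o\sigma_{o+e_i})\\
\times\prod_{i<j}\Big(1+\sigma_{o+e_i+e_j}
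(\rho_i\sigma_{o+e_j}+\rho_j\sigma_{o+e_i}-\rho_i\rho_j\sigma_o)\Big).
\end{multline*}
The required laws are $2^{-7}q$, where $q\geq0$ solves
\begin{equation}
\label{e:system}
q(\sigma)+q(\sigma^x)=m_x(\sigma;\rho)\qquad\mbox{for all }\sigma,x .
\end{equation}
Two solutions differ by a multiple of $\prod_x\sigma_x$. We construct a line of
solutions and then examine their signs.

{\em Notation.} Call the sixteen configurations
$\chi_x=\pm\varepsilon_1^{x_1}\varepsilon_2^{x_2}\varepsilon_3^{x_3}$,
$\varepsilon_i=\pm1$, affine. Attach to $\chi$ the vector $r$ with
$r_i=\varepsilon_i\rho_i$, so that $m_x(\chi\sigma;\rho)=m_x(\sigma;r)$. Put
\[
\Lambda=\prod_i(1-\rho_i^2),\qquad \beta_{ij}=2-(1-r_i)(1-r_j),
\]
\[
\psi(r)=r_1+r_2+r_3+r_1r_2+r_1r_3+r_2r_3-r_1r_2r_3 .
\]
By hypothesis $\beta_{ij}\geq0$ for all choices of signs. If ${\bf1}^y$ has a
single minus sign, at $y$, then substitution gives
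$m_x({\bf1}^y;r)=\Lambda g_{x+y}(r)$, where, up to permutation of the indices,
\begin{align*}
g_0&=\frac{\beta_{12}\beta_{13}\beta_{23}}{(1-r_1)(1-r_2)(1-r_3)}, &
g_{e_3}&=\frac{\beta_{13}\beta_{23}}{1-r_3},\\
g_{e_2+e_3}&=(1+r_1)\beta_{23}, &
g_{e_1+e_2+e_3}&=(1+r_1)(1+r_2)(1+r_3).
\end{align*}
Let $h_v=g_v-\psi$. From
\[
\psi=r_3+(r_1+r_2)(1+r_3)+r_1r_2(1-r_3)=r_1\beta_{23}+r_2+r_3+r_2r_3
\]
we obtain
\begin{equation}
\label{e:h}
h_{e_3}=\frac{1+r_3+2r_3^2}{1-r_3},\qquad
h_{e_2+e_3}=1-2r_2r_3,\qquad
h_{e_1+e_2+e_3}=1+2r_1r_2r_3 .
\end{equation}
Thus, for $v\neq0$, $h_v(r)$ depends only on $\prod_{i:v_i=1}r_i$.

{\em Solving the equations.} Call a configuration odd or even according to its
number of minus signs. Affine configurations are even, and distinct ones differ
in four or eight places. Hence each of the $128$ odd configurations is $\chi^y$
for a unique affine $\chi$ and a unique vertex $y$. For $\theta\in\R$, set
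\[
q(\chi^y)=\Lambda\,(\theta+\psi(r)).
\]
Let $\sigma$ be even and write $\sigma^x=\chi^y$. As $m_x$ does not involve the
spin at $x$, equation (\ref{e:system}) holds for $(\sigma,x)$ if and only if
\begin{equation}
\label{e:even}
q(\sigma)=\Lambda\,(h_{x+y}(r)-\theta).
\end{equation}
We must check that the right-hand side does not depend on $x$. Suppose that also
$\sigma^{x'}=(\chi')^{y'}$. Then $\chi\chi'$ is obtained from the constant
configuration ${\bf 1}$ by reversals at $x,y,x',y'$. If $\chi=\chi'$, these
reversals cancel in pairs, so $x+y=x'+y'$ and there is nothing to prove.
Otherwise the four points are distinct and form the set on which the affine
configuration $\chi\chi'$ is negative, which is an affine plane modulo two. Hence
$x+y=x'+y'=v\neq0$. Since $\chi\chi'$ takes the same value at $x$ and $y$, the
product $\prod_{i:v_i=1}r_i$ is the same for $\chi$ and $\chi'$. By (\ref{e:h}),
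so is $h_v(r)$. Thus (\ref{e:even}) defines a solution for every $\theta$, and
these are all the solutions. They satisfy $q(-\sigma)=q(\sigma)$.

{\em Signs.} We claim that, among the eight choices of signs, $\psi$ and all $h_v$
are minimal at $r^-=(-|\rho_1|,-|\rho_2|,-|\rho_3|)$. The function $\psi$ is
symmetric, and affine in $r_1$ with slope $\beta_{23}\geq0$, which proves the
claim for $\psi$. For $v\neq0$ it is clear from (\ref{e:h}). With $b_i=1-r_i$, the
symmetric function $h_0$ equals
\[
\beta_{23}\Big(\frac4{b_1b_2b_3}+2b_1\Big)
\]
plus terms that do not involve $r_1$. Changing $r_1$ from $-t$ to $t\geq0$
therefore increases $h_0$ by
\[
4t\beta_{23}\Big(\frac2{(1-t^2)b_2b_3}-1\Big),
\]
which is non-negative because $b_2b_3\leq2$. The claim follows. Consequently
$q\geq0$ if and only if
\begin{equation}
\label{e:theta}
0\leq\theta+\psi(r^-)\leq\min_vg_v(r^-),
\end{equation}
and $q>0$ if and only if both inequalities are strict. The minimum is
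non-negative, and it is positive when all $\beta_{ij}$ are.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:exist}(b)]
If $\cT$ is regular, use (\ref{e:square}) at the one-dimensional faces and a
positive law from Lemma~\ref{L:cube} at each node. This family is compatible, and
Theorem~\ref{T:char} applies.

For general $\cT$, fix a positive law from Lemma~\ref{L:cube} for each triple of
planes with linearly independent normals. Choose vectors $t_l$ such that, for
every face $F$, the finite tessellation $\cT'_F=\{l+t_l:\ l\supseteq F\}$ is
regular; independent Gaussian vectors have this property almost surely. By the
regular case, our choices define a positive consistent field $X^F$ on $\cT'_F$.
Write $\PP^F$ for its law. Each cell in $\st(F)$ corresponds to the cell of
$\cT'_F$ that lies on the same sides of the translated planes. Let $\mu_F$ be the
law of $X^F$ on these cells. It is positive and colour symmetric, and for cells
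and facets it is the prescribed law. At one-dimensional faces, (C1) and (C2) hold
by the argument for part (a).

Let $F$ be a node, let $F\subseteq\partial H$, and let $L\subset H$ be a plane
parallel to $\partial H$. The planes through $F$ cut $L$ in a finite line
tessellation whose faces correspond to the members of $\cU(F,H)$. By scaling
about $F$, we may assume that the translations in $\cT'_F$ are as small as we
please. Then $L$ is transversal for $\cT'_F$, and the only combinatorial effect of
the translations on $L$ is this: the crossing corresponding to a one-dimensional
face $G$ is replaced by the bounded faces of a cross-section of $\cT'_G$. By
Corollary~\ref{C:section}, the law of $X^F$ on the cells that meet $L$ is
\[
\prod_{\substack{G\in\cU(F,H)\\ \dim G\geq2}}\phi_G\;\times
\prod_{\substack{G\in\cU(F,H)\\ \dim G=1}}\frac{\PP^G}{\prod_{G'>G}\phi_{G'}} .
\]
The additional cells created at $G$ occur only in the factor $\PP^G$. Summing them
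out replaces $\PP^G$ by $\mu_G$, and hence the quotient by $\phi_G$. This is (C2).

Finally, given $G>F$, choose $H$ to meet $G$ and apply Corollary~\ref{C:section}
to a small disc about a point of the corresponding face in $L$. For small enough
translations the law in that disc is $\PP^G$, which gives (C1).
\end{proof}

For regular $\cT$, the construction also works with equality in (\ref{e:range}),
although the field is then no longer positive. For $\pi_l\equiv\sqrt2-1$ we get
$\alpha=1$, so that X-vertices are absent. At this activity, the transversal plane
sections of the spatial field are the self-avoiding contour fields of \cite{SL10}.

\section{Rigidity in higher dimensions}
\label{S:rigid}

The converse part of Theorem~\ref{T:exist} rests on the following local result.

\begin{thm}
\label{T:rigid}
Consider a positive consistent field with activities $\pi_l$. Let $F$ be a regular
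face of codimension $n\geq3$, with $\rho_l\neq0$ for all $l\supseteq F$. Then
$k=2$, $n=3$, and every square in $\st(F)$ has the law (\ref{e:square}).
\end{thm}

The proof studies transfer matrices around the four sides of a cube. We shall
need them for two different colour sets, so let $A$ be any finite set. Consider a
positive law on the $A$-colourings of $\{0,1\}^3$ that has the seven-point
property, and under which any three consecutive corners of a square form a Markov
chain. Let $Y_j=(Z_j,Z_j')$, $j$ modulo $4$, be the colours at the ends of the four
edges parallel to the first axis, in cyclic order, with all $Z_j$ in the bottom
square. Assume that the transitions between $Z_{j-1}$ and $Z_j$, and between
$Z'_{j-1}$ and $Z'_j$, in either direction, have the same invertible matrix $R_j$.
Let $K_j$ be the transition matrix from $Y_{j-1}$ to $Y_j$, and put
\[
R=R_1R_2R_3R_4,\qquad T=K_1K_2K_3K_4 .
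\]
The matrix $T$ acts on functions $w(a,a')$ on $A\times A$. On functions of $a$
alone, and on functions of $a'$ alone, it acts as $R$. It is stochastic with
positive entries. By the Perron--Frobenius theorem, its eigenvalue $1$ is
algebraically simple and its other eigenvalues have modulus less than one.

Let $W$ be the space of functions $w$ for which $\EE[w(Y_0)\mid Y_3,Z_0]$ does not
depend on $Z_0$. Let $\widetilde W$ be the corresponding space for the reverse
cyclic order, with $Y_1$ in place of $Y_3$. Both contain the constants.

\begin{lem}
\label{L:transfer}
\begin{description}
\item[(i)] For each $a\in A$, the map $w\mapsto w(a,\cdot)$ is a bijection from $W$
to $\R^A$. Hence $f\otimes w\mapsto f(a)w(a,a')$ identifies $\R^A\otimes W$ with
$\R^{A\times A}$.
\item[(ii)] $TW\subseteq W$, and $T=R\otimes T|_W$ under this identification.
\item[(iii)] If $w\in W$ and $\tilde w\in\widetilde W$, then
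$\EE[w(Y_0)\tilde w(Y_0)\mid Z_0]$ is constant.
\end{description}
\end{lem}

\begin{proof}
Define matrices $M_j(a,b)$ by
\[
M_j(a,b)_{a'b'}=\PP(Z_j'=b'\mid Z_{j-1}=a,\ Z'_{j-1}=a',\ Z_j=b).
\]
The Markov property of the squares gives
\begin{equation}
\label{e:average}
K_j\big((a,a'),(b,b')\big)=R_j(a,b)M_j(a,b)_{a'b'},\qquad
\sum_bR_j(a,b)M_j(a,b)=R_j .
\end{equation}
Condition on the whole bottom square, with $(Z_{j-1},Z_j,Z_{j+1})=(a,b,c)$. By the
seven-point property with origin at the vertex of $Z_j$, the transition matrix
from $Z'_{j-1}$ to $Z'_{j+1}$ is $M_j(a,b)M_{j+1}(b,c)$. By the same property with
origin at the vertex of $Z_{j+2}$, it does not involve $b$. Since all colourings
have positive probability,
\begin{equation}
\label{e:flat}
M_j(a,b)M_{j+1}(b,c)\ \mbox{ does not depend on } b .
\end{equation}

Each $M_j(a,b)$ is invertible. Indeed, let $u$ be a row vector with
$uM_j(a,b_0)=0$. By (\ref{e:flat}), $uM_j(a,b)M_{j+1}(b,c)=0$ for all $b,c$.
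Averaging over $c$ as in (\ref{e:average}) gives $uM_j(a,b)R_{j+1}=0$, so
$uM_j(a,b)=0$ for all $b$. Averaging over $b$ gives $uR_j=0$, whence $u=0$.

Let $W_j$ consist of those $w$ for which, for every $a$, the vector
$M_j(a,b)w(b,\cdot)$ does not depend on $b$. Then $W_0=W$, and for $w\in W_j$
\begin{equation}
\label{e:K}
(K_jw)(a,\cdot)=M_j(a,b)w(b,\cdot)\quad\mbox{for all } a,b .
\end{equation}
By invertibility, $w\in W_j$ is determined by any one vector $w(b,\cdot)$. That
vector is arbitrary, because by (\ref{e:flat}) the function
$w(b,\cdot)=M_{j+1}(b,c)y$ lies in $W_j$ for any fixed $c\in A$ and $y\in\R^A$.
This proves (i). Together with (\ref{e:K}), it also shows that $K_{j+1}$ maps
$W_{j+1}$ bijectively onto $W_j$. By (\ref{e:average}) and (\ref{e:K}),
$K_j(f\otimes w)=R_jf\otimes K_jw$ for $w\in W_j$, and (ii) follows.

For (iii), write $w=K_1w_1$ with $w_1\in W_1$. Conditioning first on $(Y_0,Z_1)$
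and using that $Z_0',Z_0,Z_1$ is a Markov chain, we get
\[
\EE[w_1(Y_1)\tilde w(Y_0)\mid Z_0,Z_1]=\EE[w(Y_0)\tilde w(Y_0)\mid Z_0].
\]
Conditioning first on $(Y_1,Z_0)$ shows in the same way that the left-hand side is
a function of $Z_1$ alone. By positivity, it is constant.
\end{proof}

\begin{lem}
\label{L:linear}
Suppose that the $R_j$ commute and that $\R^A=L_0\oplus\dots\oplus L_p$, where
$L_0$ consists of the constants and $R$ multiplies $L_m$ by $s^m$, for some
$s\in(0,1)$. If $g\in L_1$ and $\EE[g(Z_0')\mid Z_0]=\rho\,g(Z_0)$, then
\[
\xi_g(a,a')=g(a')-\rho\,g(a)
\]
belongs to $W\cap\widetilde W$.
\end{lem}

\begin{proof}
Write the function $g(a')$ as $\sum_mw_m$ with $w_m\in L_m\otimes W$. It is an
eigenfunction of $T$ with eigenvalue $s$, so by Lemma~\ref{L:transfer}(ii),
$(I\otimes T|_W)w_m=s^{1-m}w_m$. By the Perron--Frobenius theorem, $w_m=0$ for
$m\geq2$ and $w_1=f\otimes1$ with $f\in L_1$. Hence $g(a')-f(a)$ lies in $W$.
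Lemma~\ref{L:transfer}(iii) with $\tilde w=1$ shows that $\rho g-f$ is constant.
As it lies in $L_1$, it vanishes. Reversing the cyclic order gives
$\xi_g\in\widetilde W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:rigid}]
{\em Three hyperplanes.} Apply the lemmas to a three-dimensional subcube of
$\st(F)$, with parameters $\rho_1,\rho_2,\rho_3$ and $A=\{1,\dots,k\}$. Here $L_1$
consists of the functions with zero sum, $p=1$ and $s=(\rho_2\rho_3)^2$. For
$g\in L_1$, Lemmas~\ref{L:linear} and~\ref{L:transfer}(iii) show that
\[
\EE[\xi_g(Y_0)^2\mid Z_0=a]=\rho_1(1-\rho_1)\,g(a)^2+\frac{1-\rho_1}k\sum_bg(b)^2
\]
does not depend on $a$. For $k\geq3$ this fails for $g=(1,-1,0,\dots,0)$. So $k=2$,
and we use spins as colours. The fact that $a'-\rho_1a$ lies in $W$ means that
\[
\EE[Z_0'-\rho_1Z_0\mid Y_3,Z_0]=\EE[Z_0'-\rho_1Z_0\mid Y_3]=\rho_i(Z_3'-\rho_1Z_3),
\]
where hyperplane $i\in\{2,3\}$ separates $Y_3$ from $Y_0$. This identifies the law
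of the square $(Y_3,Y_0)$ as (\ref{e:square}). The labelling was arbitrary, so the
same holds for all squares in $\st(F)$.

{\em Four hyperplanes.} Suppose that $n\geq4$, and take a four-dimensional subcube.
Regard the pair of spins on each edge parallel to the fourth axis as one colour
$a=(u,v)\in A=\{\pm1\}^2$. By (\ref{e:cube}), applied in codimension three with
$|I|=2$ and in codimension four with $|I|=3$, the resulting colouring of
$\{0,1\}^3$ has Markov squares and the seven-point property.

Put $\rho=\rho_1$ and $r=\rho_4$. Let $L_1$ be spanned by $u$ and $v$, and $L_2$ by
$uv-r$. By (\ref{e:square}), a step $(u,v)\to(u',v')$ across hyperplane $i\leq3$
satisfies
\begin{equation}
\label{e:pair}
\EE[u'\mid a]=\rho_iu,\qquad \EE[v'\mid a]=\rho_iv,\qquad
\EE[u'v'\mid a]=\rho_i^2uv+r(1-\rho_i^2).
\end{equation}
So its transition matrix multiplies $L_m$ by $\rho_i^m$, and both lemmas apply with
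$s=(\rho_2\rho_3)^2$. Thus
\[
V=\mbox{span}\{1,\ u'-\rho u,\ v'-\rho v\}\subset W\cap\widetilde W .
\]
The space $V$ is invariant under $T$, with eigenvalues $1,s,s$. As $\dim W=4$, there
are $\eta\in W\setminus V$ and $\lambda\in\R$ with $T\eta-\lambda\eta\in V$.

We next determine $\lambda$. The $T$-invariant space $N=\R^A\otimes V$ consists of
the functions that are affine in $(u',v')$ for each $a$. Modulo $N$, we have
$u'v'=f\otimes\eta$ for some $f\neq0$, and $T(u'v')=s^2u'v'$. Hence
$\lambda Rf=s^2f$, and so $\lambda\in\{1,s,s^2\}$. The value $1$ is excluded because
it is a simple eigenvalue of $T$.

If $\lambda=s$, the eigenvalues of $T$ are the products of $1,s,s,s^2$ with
$1,s,s,s$, so that $s^3$ has algebraic multiplicity three. We show that its
multiplicity is at least four. Let $\sigma_1,\sigma_2,\sigma_3$ be three consecutive
spins of the square $Y_{j-1}$, and let $\sigma_1^+,\sigma_2^+,\sigma_3^+$ be the
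corresponding spins of $Y_j$, across hyperplane $i$. Use the seven-point property
for spins, with origin at the vertex of $\sigma_2$. Given $Y_{j-1}$, the variable
$\zeta=\sigma_2^+-\rho_i\sigma_2$ has mean zero. Given also $\zeta$, the spins
$\sigma_1^+$ and $\sigma_3^+$ are independent, with means
$\rho_i\sigma_1+\rho'\zeta$ and $\rho_i\sigma_3+\rho''\zeta$, where
$\{\rho',\rho''\}=\{\rho,r\}$. Therefore
\[
\EE[\sigma_1^+\sigma_2^+\sigma_3^+\mid Y_{j-1}]
=\rho_i^3\sigma_1\sigma_2\sigma_3
+\rho_i(1-\rho_i^2)(\rho''\sigma_1+\rho'\sigma_3-\rho'\rho''\sigma_2).
\]
Also, $K_j$ multiplies each single spin by $\rho_i$. So $T$ preserves the linear
functions of the four spins and, modulo these, multiplies each of the four cubic
monomials by $s^3$. This excludes $\lambda=s$.

Hence $\lambda=s^2$ and $f$ is constant, and we may normalise $\eta$ so that
$\eta-u'v'\in N$. Let $p_a$ be the law of $Z_0'$ given $Z_0=a$. By
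Lemma~\ref{L:transfer}(iii), the inner products in $L^2(p_a)$ of elements of $W$
with elements of $V$ do not depend on $a$. After subtracting an element of $V$, we
may therefore assume that $\eta(a,\cdot)$ is orthogonal to $1,u',v'$ in $L^2(p_a)$
for every $a$. Then $\eta(a,\cdot)$ is $u'v'$ minus its projection onto the affine
functions. This description does not refer to the cyclic order, so the same
argument in the reverse order gives $\eta\in\widetilde W$.

By Lemma~\ref{L:transfer}(iii), the Gram matrix of $1,u'-\rho u,v'-\rho v,\eta$ in
$L^2(p_a)$ does not depend on $a$. Its determinant equals that of the Gram matrix of
$1,u',v',u'v'$, which is $\prod_{a'}4p_a(a')$. By (\ref{e:pair}), with
$\gamma=\rho^2+r(1-\rho^2)uv$, the four numbers $4p_a(a')$ are $1+\gamma+2\rho$,
$1+\gamma-2\rho$, and $1-\gamma$ twice. Their product is
\[
(1-\rho^2)^3\,\big(1+r^2-2r\,uv\big)\big((1-\rho^2)(1+r^2)+2r(1+\rho^2)\,uv\big).
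\]
Since $(uv)^2=1$, this is a constant plus $4r\rho^2(1+r^2)(1-\rho^2)^3\,uv$. It
therefore depends on $a$, a contradiction. Hence $n=3$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{T:exist}]
Let $d\geq3$. Theorem~\ref{T:rigid}, applied at a node, gives $d=3$ and $k=2$. Since
a node exists, the normals of the planes span $\R^3$, so the common line of any two
non-parallel planes contains a node. The corresponding squares at that node have
the law (\ref{e:square}), and its positivity is (\ref{e:range}).
\end{proof}

In this situation every one-dimensional face has a node in its closure. So
Theorems~\ref{T:char} and~\ref{T:rigid} and Lemma~\ref{L:cube} give a complete list
of the fields.

\begin{cor}
Let $\cT$ be a regular tessellation of $\R^3$ with a node, let $k=2$, and let the
$\rho_l$ be non-zero and satisfy (\ref{e:range}). The positive consistent fields
with these activities correspond one-to-one to the choices, at each node, of a
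number $\theta$ for which both inequalities in (\ref{e:theta}) are strict.
\end{cor}

\section{Summary and discussion}

We have shown that consistency of a Gibbsian colouring of a hyperplane tessellation
is equivalent to a finite set of conditions at each face. Every consistent field
has a product form and can be sampled in one sweep. In the plane the conditions at
different nodes decouple, and they can always be met with the transects of
\cite{L12}. In space, positivity forces two colours and the square law
(\ref{e:square}), and leaves one free parameter per node. In four dimensions no
solution remains.

The assumptions of positivity and of non-zero $\rho_l$ cannot simply be dropped from
the converse in Theorem~\ref{T:exist}. If all $\rho_l$ vanish, independent uniform
colours form a positive consistent field in any dimension. Without positivity, one
may take colours modulo $k$, colour one cell uniformly, and attach to each
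hyperplane $l$ an independent increment with law $P_l(0,\cdot)$. This gives a
consistent field for all $d$ and $k$, but its interfaces are entire hyperplanes.

Theorem~\ref{T:char} allows arbitrary transition matrices, whereas
Theorem~\ref{T:rigid} concerns the matrices $P_l$. For instance, $m$ independent
copies of the spatial field form a positive consistent field with $2^m$ colours and
different transects. We have not classified spatial fields with general transects,
nor proved the converse in Theorem~\ref{T:exist} for non-regular tessellations.
Finally, (\ref{e:range}) prevents the activities from tending to zero together, so
the spatial fields do not yield a consistent continuum field of the kind sought in
\cite{Schr05}.

\end{document}
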